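# Exact Reconstruction of Tree Models from Explanations: Banzhaf vs. Shapley

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that returns feature attributions together with its predictions may give away its model. We determine when this happens for tree ensembles of arbitrary depth, explained with respect to a product background distribution. With predictions alone, exact reconstruction takes exponentially many queries. For $n$ binary features and $s$ leaves we prove that:

- Banzhaf values allow exact reconstruction in polynomial time, with $O(n^2s^{3.71}\log n)$ queries, even if the background is unknown,
- Shapley values require $\Omega(2^n/n)$ queries, already for one regression tree with $O(n^2)$ leaves,
- under the uniform background, Shapley values at quasi-polynomially many random inputs determine every model with outputs in $\{0,1\}$.

We also classify, under the uniform background, all semivalues given by finite mixtures of Beta distributions and point masses. The query complexity is exponential if the moments of the mixture eventually form a rational function, and polynomial otherwise.

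## 1 Introduction

Predictions are often delivered with an explanation while the model stays private. The owner wants to know whether the explanations let a user copy the model. An auditor has the opposite worry: the model may contain a rarely triggered rule that the explanations do not show. Both are questions of exact learning.

Milli et al. [15] showed that gradient explanations speed up the reconstruction of two-layer ReLU networks. For tree ensembles explained by Shapley values [14] or Banzhaf values [8], we are aware only of heuristic attacks [16], and of no polynomial algorithm or lower bound. Related work is discussed in Section 9.

**Explanation queries.** Let $U=\{1,\dots,n\}$, $n\ge2$, be the features, each with values in a set $\Sigma$ of size $q\ge2$. A *background* is a product distribution $\mu$ on $\Sigma^n$ with full support. For a model $f:\Sigma^n\to\mathbb R$, put $v_x(S)=\mathbb E_{X\sim\mu}f(x_S,X_{U\setminus S})$. A probability measure $\nu$ on $[0,1]$ defines the *semivalue* [7]

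$$\psi_i(x)=\int\sum_{S\subseteq U\setminus\{i\}}t^{|S|}(1-t)^{n-1-|S|}\big(v_x(S\cup\{i\})-v_x(S)\big)\,d\nu(t).$$

The uniform measure gives the Shapley value $\phi_i$, and the point mass at $1/2$ gives the Banzhaf value $\beta_i$. A *query* at $x$ returns $f(x),\psi_1(x),\dots,\psi_n(x)$. An algorithm *reconstructs* $f$ if, with probability at least $2/3$, it outputs a function equal to $f$ at every input.

**Query complexity.** Predictions alone do not suffice, since a tree with $O(n)$ leaves can be nonzero at a single point. An attribution, however, averages the model over the whole domain, so it can react to leaves that the query never reaches.

**Question 1.** *Can a tree ensemble be reconstructed from polynomially many explanation queries?*

### 1.1 What Banzhaf and Shapley Values Reveal

The two values often rank features almost identically in experiments [8]. Nevertheless, they answer Question 1 in opposite ways.

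**Banzhaf values reveal the model.** Put $\gamma=\log_{3/2}q$, so that $\gamma<1.71$ for binary features.

**Theorem 1.** *Given $s$, an ensemble with at most $s$ leaves can be reconstructed from $O(n^2q(s+1)^{\gamma+2}\log n)$ Banzhaf queries, without knowing the background. The number of arithmetic operations is polynomial in this bound. The output has the form*
$$f(x)=c+W_1(x_1)W_2(x_2)\cdots W_n(x_n),$$
*where the matrices $W_i(a)$ have at most $s+1$ rows and columns.*

An exponent of order $\log q$ is necessary, as we show in Section 4.

**Shapley values can hide a rule.**

**Theorem 2.** *For every known background and every $1\le D\le n$, reconstructing a single tree with depth $D$ and $O(D^2)$ leaves requires at least $q^{D-1}/(3D)$ Shapley queries.*

At depth $D$, predictions alone suffice with $q^D\,\mathrm{poly}(n,s,q)$ queries (Section 5). In the worst case, Shapley values therefore save only a polynomial factor.

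**Hiding needs a wide range of outputs.** The next two results concern binary features and the uniform background. A set of queries *determines* a class of models if no two distinct functions in the class give the same answers.

**Theorem 3.** *With probability at least $2/3$, a set of $2^{O(R\log^8(ns))}$ uniformly random Shapley queries determines the ensembles with at most $s$ leaves and outputs in $\{0,1,\dots,R\}$.*

The case $R=1$ covers decision tree classifiers. The exponential dependence on $R$ is necessary.

**Other semivalues.** Let $m(k)=\int t^k\,d\nu(t)$. Call $\nu$ *rational* if $m(k)$ agrees with a rational function of $k$ for all large integers $k$.

**Theorem 4.** *Fix a finite mixture $\nu$ of Beta distributions and point masses.*

1. *If $\nu$ is rational, reconstructing ensembles with $n^{O(1)}$ leaves requires $2^n/n^{O(1)}$ queries.*
2. *Otherwise, with probability at least $2/3$, a set of $n(2s)^{O(1)}$ uniformly random queries determines the ensembles with at most $s$ leaves.*

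For example, the density proportional to $t^{a-1}(1-t)^{b-1}$ gives the Beta Shapley values [12]. Here $m(k)$ is proportional to $\Gamma(k+a)/\Gamma(k+a+b)\sim k^{-b}$, so the first case holds exactly when $b$ is an integer. Replacing the Shapley integral by a fixed Gaussian quadrature rule (cf. [19]) leads to the second case, because $m(k)$ then decays exponentially.

**Precision.** All answers are assumed exact. For uniform binary features, integer leaf values and depth $D$, Banzhaf values are multiples of $4^{-D}$, so $2D$ fractional bits suffice. Order $D$ bits are also needed, since the indicator of one leaf of depth $D$ has all its Banzhaf values below $(3/4)^D$ in absolute value. Theorems 3 and 4 bound the number of queries, not the running time.

## 2 Preliminaries

**Trees.** A *box* is a product $B=B_1\times\dots\times B_n$ of nonempty subsets of $\Sigma$. Its *depth* is the number of $i$ with $B_i\ne\Sigma$. A function is *$s$-sparse* if it is a linear combination of at most $s$ box indicators.

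An ensemble is a sum of trees whose nodes test conditions of the form $x_i\in\Sigma'$, where $\Sigma'\subseteq\Sigma$. If it has $s$ leaves in total, it is $s$-sparse, and our upper bounds use nothing else. Our lower bounds use only equality tests. Replacing them by threshold tests changes the sizes of those trees by a constant factor.

We write $\operatorname{supp}g$ for the set where $g\ne0$, and $\operatorname{dens}g$ for the fraction of inputs in this set. Distances are Hamming distances.

**Semivalues as operators.** Let $E_i$ average over feature $i$ according to $\mu_i$. Put $L_i=I-E_i$ and $\Delta=\sum_iL_i$. The $E_i$ are commuting projections. Hence $f=\sum_Sf_S$, where $f_S=\prod_{i\in S}L_i\prod_{i\notin S}E_if$, and $\Delta f_S=|S|f_S$. Since $v_x(S)=(\prod_{j\notin S}E_jf)(x)$, we have

$$\psi_i=L_i\int\prod_{j\ne i}(E_j+tL_j)f\,d\nu(t)=\sum_{S\ni i}m(|S|-1)f_S.\tag{1}$$

In particular, we recover the known formula $\phi_i=\sum_{S\ni i}f_S/|S|$ (see, e.g., [4]).

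**Two facts about queries.**

**Lemma 1.** *Let $(f_z)$ be a finite family of nonzero models. Suppose each query has an all-zero answer for all but a fraction $p$ of the indices $z$. An algorithm that reconstructs the zero model and every $f_z$ needs at least $1/(3p)$ queries.*

*Proof.* Suppose it makes at most $M$ queries. For random $z$, its runs on $0$ and on $f_z$ differ with probability at most $Mp$. Thus it outputs $0$ on $f_z$ with probability at least $2/3-Mp$, and this must be at most $1/3$. ∎

**Lemma 2.** *Let $\mathcal V$ be a linear space of possibly vector-valued functions, of dimension at most $w$, whose nonzero members have density at least $\delta$. Evaluation at $M\ge(2w+8\ln(1/\eta))/\delta$ uniformly random points is injective on $\mathcal V$ with probability at least $1-\eta$.*

*Proof.* While the kernel is nonzero, each new point lowers its dimension with probability at least $\delta$. The failure probability is at most $\Pr[\mathrm{Bin}(M,\delta)<w]\le e^{-M\delta/8}$. ∎

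## 3 Reconstruction: Outline

Put $T_i=(I+E_i)/2$ and $T=\prod_iT_i$. Since $L_iT_i=L_i/2$, Equation (1) gives

$$\beta_i=2L_iTf,\qquad\text{and}\qquad T\mathbf 1_B(x)=\prod_i\frac{[x_i\in B_i]+\mu_i(B_i)}2.\tag{2}$$

This product form of a leaf's contribution underlies the linear-time Banzhaf algorithm of Karczmarz et al. [8]. We use three of its properties: each factor involves one feature, no factor vanishes, and $T_i$ has the inverse $2I-E_i$.

Every leaf thus contributes to $Tf$ at every input. The difficulty is that contributions can cancel. We show that $s$ leaves cannot cancel on more than a $1-s^{-\gamma}$ fraction of the inputs unless they cancel everywhere. Random queries can then test linear identities between restrictions of $Tf$. This lets us learn $Tf$ as a matrix product and invert $T$ one feature at a time.

For Shapley values, $\Delta^{-1}$ takes the place of $T$. Its inverse $\Delta$ maps a box to a few boxes, which is how a rule can be hidden. For Theorems 3 and 4 we take differences that remove a quarter of the leaves, until only a symmetric function remains.

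## 4 Hidden Rules

For $z\in\Sigma^D$, let $\delta_z$ be the indicator of $(x_1,\dots,x_D)=z$.

*Proof of Theorem 2.* Put $f_z=\Delta\delta_z$. Among the first $D$ features, count those on which $x$ differs from $z$. The value $f_z(x)$ is:

- $\sum_{j\le D}(1-\mu_j(z_j))>0$ if there is no mismatch,
- $-\mu_j(z_j)$ if the only mismatch is at $j$,
- $0$ otherwise.

A tree that tests $x_j=z_j$ in order and stops at the second mismatch computes $f_z$ with $O(D^2)$ leaves. By (1), its Shapley values are
$$\phi_i=\sum_{S\ni i}\frac{|S|\,(\delta_z)_S}{|S|}=L_i\delta_z.$$
So the entire answer is zero whenever there are at least two mismatches. Apply Lemma 1 with $p=(1+D(q-1))/q^D\le Dq^{1-D}$. ∎

For uniform binary features, $2f_z+1$ has outputs in $\{0,1,D+1\}$. Comparing it with the constant $1$ shows that Theorem 3 needs $2^{\Omega(R)}$ queries, already for $n=R$ and $s=O(R^2)$.

*Proof of Theorem 4(1).* Clear the denominator of $m$ and multiply by linear factors that vanish at the finitely many exceptional arguments. This gives polynomials $P\ne0$ and $Q$ with $P(k)m(k-1)=Q(k)$ for all $k\ge1$. Take $D=n\ge\deg P$ and $f_z=P(\Delta)\delta_z$. Every component $(\delta_z)_S$ is nonzero, so $f_z\ne0$. By (1), $\psi_i=L_iQ(\Delta)\delta_z$.

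A product of $k$ operators $E_j$ maps $\delta_z$ to a multiple of the indicator of a box that lies within distance $k$ of $z$. Hence $f_z$ is an ensemble with $n^{O(1)}$ leaves, and all answers vanish outside a ball of constant radius around $z$. Lemma 1 finishes the proof. ∎

Finally, take $\Sigma=\mathbb Z_q$, $q\ge3$, with the uniform background, and let
$$f_z(x)=\prod_{j=1}^k\big([x_j=z_j]-[x_j=z_j+1]\big).$$
This is a tree with $s=O(2^k)$ leaves. Each factor has mean zero, so by (1) every attribution is a multiple of $f_z$. Lemma 1 gives a lower bound of $(q/2)^k/3$ queries. Thus the exponent $\Theta(\log q)$ in Theorem 1 is optimal up to a constant factor.

## 5 The Algorithm for Banzhaf Values

### 5.1 Isolating a Box

A *probe* of feature $i$ is a map $f\mapsto\sum_{a\in\Sigma}c_af|_{x_i=a}$. Its result is a function of the other features. A probe preserves $s$-sparsity. The counting in the next proof is related to the $(3/2)^n$ bound for parity in [1], and to the identification of mixtures of subcubes by moments of logarithmic order in [6].

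**Lemma 3.** *Let $f\ne0$ be $s$-sparse. There are a set $K$ of at most $\log_{3/2}s$ features and probes of these features that together turn $f$ into a nonzero multiple of a box indicator.*

*Proof.* We use induction on the number of features. With no features, $f$ is a nonzero constant. Otherwise fix a feature $i$ and a representation of $f$, which we may assume has exactly $s$ terms. Write $f_a=f|_{x_i=a}$. Call $a$ *common* if $a\in B_i$ for more than $2s/3$ of the boxes.

If $a$ is not common, then $f_a$ is $(2s/3)$-sparse. If $a$ and $b$ are common, then $f_a-f_b$ is $(2s/3)$-sparse, because the terms whose box admits both values cancel. If one of these functions is nonzero, apply induction to it and add $i$ to $K$.

Otherwise $f=[x_i\text{ is common}]\cdot f_a$ for a common value $a$. Apply induction to $f_a$ and leave $i$ unprobed. ∎

**Lemma 4.** *If $f\ne0$ is $s$-sparse, then $\operatorname{dens}(Tf)\ge s^{-\gamma}$.*

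*Proof.* Precede the probe of each $i\in K$ from Lemma 3 by $T_i^{-1}$. The resulting maps are again probes, and they turn $Tf$ into a nonzero multiple of $\prod_{j\notin K}T_j\mathbf 1_B$. By (2), this function vanishes nowhere. So every assignment to the features outside $K$ extends to a point of $\operatorname{supp}(Tf)$. The density is therefore at least $q^{-|K|}\ge s^{-\gamma}$. ∎

### 5.2 Learning a Matrix Product

We now prove Theorem 1. Put $w=s+1$, and take $M=O(w^{\gamma+1}\log n)$ from Lemma 2 with $\delta=w^{-\gamma}$ and $\eta=1/(6n)$. We draw $2n$ samples of size $M$. All of them succeed with probability at least $2/3$, and we assume that they do.

Fix an input $o$ and let $G=Tf-Tf(o)$. If $x$ and $x'$ differ only in feature $i$, then (2) gives
$$G(x)-G(x')=\tfrac12\big(\beta_i(x)-\beta_i(x')\big).$$
Hence $n+1$ queries evaluate $G$ at any point. Moreover, $G=T(f-Tf(o))$ is the image of a $w$-sparse function.

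We learn $G$ by the standard basis construction for multiplicity automata [2, 10]. For a prefix $u\in\Sigma^i$, let $G_u$ be the restriction of $G$ to the inputs starting with $u$. By (2), all these restrictions lie in the span of $w$ functions of the form $T\mathbf 1_B$ on the last $n-i$ features. By Lemmas 2 and 4, a linear relation among them holds if and only if it holds on a sample of $M$ random suffixes.

Let $P_0$ contain only the empty prefix. For $i=1,\dots,n$, do the following:

1. Evaluate $G_{ua}$ on the sample, for all $u\in P_{i-1}$ and $a\in\Sigma$.
2. Choose a basis among these functions. Let $P_i$ be the set of its prefixes, so that $|P_i|\le w$.
3. Solve for matrices $V_i(a)$ with $G_{ua}=\sum_{v\in P_i}V_i(a)_{uv}G_v$.

If some $P_i$ is empty, then $G=0$ and $f$ is constant. Otherwise, induction on $i$ gives
$$G(x)=V_1(x_1)\cdots V_n(x_n)\,\big(G(v)\big)_{v\in P_n}.$$
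We absorb the last vector into $V_n$. This stage uses $O(n^2qwM)$ queries.

### 5.3 Handling an Unknown Background

Fix $i$. By (2), the restrictions $\beta_i|_{x_i=a}$ lie in the span of $s$ functions of the form $T\mathbf 1_B$ on the other features. So $qM$ queries reveal all linear relations among them. Find real numbers $\mu_i'(a)$ with
$$\sum_a\mu'_i(a)=1,\qquad\sum_a\mu_i'(a)\,\beta_i|_{x_i=a}=0.$$
A solution exists, because $E_i\beta_i=0$. Let $E_i'$ be the corresponding weighted sum over feature $i$. Then $E_i'L_iG=0$, that is, $E_i'G=E_iG$.

Put $W_i(a)=2V_i(a)-\sum_b\mu_i'(b)V_i(b)$. Operators on different features commute, so we may replace $E_i'$ by $E_i$ one feature at a time:
$$W_1(x_1)\cdots W_n(x_n)=\prod_i(2I-E_i')G(x)=\prod_i(2I-E_i)G(x)=f(x)-Tf(o).$$
One prediction supplies the missing constant. Apart from the queries, the algorithm uses only elementary linear algebra. This proves Theorem 1. ∎

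For comparison, let $h\neq0$ be a combination of boxes of depth at most $D$, and let $S$ be maximal with $h_S\ne0$. Then $|S|\le D$, and $\prod_{i\in S}L_ih=h_S$ depends only on $x_S$. It follows that $\operatorname{dens}h\ge q^{-D}$. Running Section 5.2 on $f$ itself therefore reconstructs an ensemble of depth $D$ from $q^D\,\mathrm{poly}(n,s,q)$ predictions.

## 6 Sparse Functions on the Hypercube

From now on $\Sigma=\{-1,1\}$ and $\mu$ is uniform. Let $x^J$ denote $x$ with the features in $J$ flipped. Then $L_ig(x)=(g(x)-g(x^{\{i\}}))/2$, and $g_S$ is the Fourier term $\hat g(S)\prod_{i\in S}x_i$. A box indicator is proportional to $\prod_i(1+\sigma_ix_i)$ for some $\sigma\in\{-1,0,1\}^n$.

We use two kinds of derivatives, each a function of the remaining features:
$$\partial_ig=\tfrac12\big(g|_{x_i=1}-g|_{x_i=-1}\big),\qquad\partial_{ij}g=\tfrac12\big(g|_{x_i=1,x_j=-1}-g|_{x_i=-1,x_j=1}\big).$$
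They vanish exactly when $g$ is invariant under flipping $i$ or swapping $i$ and $j$, respectively. Both map Fourier level $k$ to level $k-1$, and both satisfy $\operatorname{dens}(\partial g)\le4\operatorname{dens}g$.

**Lemma 5.** *Let $h$ be a sum of $s\ge1$ multiples of box indicators.*

1. *After negating some features, the features can be split into light and heavy ones so that the following functions are $(3s/4)$-sparse: $\partial_ih$ for every light $i$, and $\partial_{cj}h$ for one fixed heavy $c$ and every other heavy $j$.*
2. *For every set $K$ of more than $\log_{3/2}s$ features, there is $\tau\in\{-1,0,1\}^K$ such that each term has $\sigma_j=\tau_j$ for some $j\in K$.*

*Proof.* Call $i$ light if $\sigma_i=0$ in at least $s/4$ terms. These terms are removed by $\partial_i$. For heavy $c$ and $j$, more than $s/2$ terms have $\sigma_c\sigma_j\ne0$. After possibly negating $j$, more than $s/4$ terms have $\sigma_c=\sigma_j$, and $\partial_{cj}$ removes them.

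For the second part, choose each $\tau_j$ to cover at least a third of the terms not yet covered. ∎

We call the at most $n$ derivatives in the first part *basic*. Negating features preserves boxes, distances and Fourier levels, so we do it freely.

The second part gives probes of $K$ whose composition annihilates $h$: fix $x_j=-\tau_j$ if $\tau_j\ne0$, and apply $\partial_j$ if $\tau_j=0$. Below we put $r=\lfloor\log_{3/2}s\rfloor+1$.

## 7 Shapley Values of Classifiers

By (1), the Shapley values of $f$ satisfy $\phi_i=x_ig$, where $(\Delta+1)g=\partial_if$. We show that if $g$ has very small density, then its support is close to a union of few deep boxes. This will force $g$ to be too small to produce integer outputs.

### 7.1 The Shape of a Small Support

**Lemma 6.** *Consider at most $b$ boxes in a cube of dimension at most $n$, and an integer $\ell$ with $3^\ell>8n^2b$. Suppose each box $B$ has an integer radius $\rho_B\ge0$ and depth at least $4(\rho_B+\ell)$. Any two points at distance at least $\rho_B+\ell$ from every $B$ are joined by a path of single flips that stays at distance more than $\rho_B$ from every $B$.*

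*Proof.* Repeat $2n^2$ times: choose a random feature and a random value, and write this value into both points. The two walks meet with probability at least $1/2$.

While the distance of a walk from $B$ is at most $\rho_B+\ell$, an increase is at least three times as likely as a decrease. By the gambler's ruin bound, a walk at distance $\rho_B+\ell$ reaches $\rho_B$ before $\rho_B+\ell+1$ with probability at most $3^{-\ell}$. A union bound over walks, times and boxes gives $4n^2b\,3^{-\ell}<1/2$. ∎

Write $X^{+k}$ for the set of points within distance $k$ of $X$. Put $\Lambda=\lfloor\log_{4/3}s\rfloor+1$ and $b=(n+2)^\Lambda$. Let $\ell$ be the least integer with $3^\ell>8n^2b$ and $\ell\ge2r+3$. Finally, put
$$A=2\Lambda\ell,\qquad H=7\Lambda A.$$

**Lemma 7.** *Let $0\le\lambda\le\Lambda$, $\kappa\ge1$ and $D\ge4A$ be integers. Let $h$ be a function of at most $n$ features, represented with at most $s$ and fewer than $(4/3)^\lambda$ terms. Suppose*
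$$(\Delta+\kappa)g=h,\qquad\operatorname{dens}g\le4^{-\lambda}2^{-D}(n+1)^{-H}.$$
*Then there is a union $\Omega$ of at most $(n+2)^\lambda$ boxes, each of depth at least $D$, such that*
$$\operatorname{supp}g\subseteq\Omega^{+2\lambda\ell},\qquad\Omega\subseteq(\operatorname{supp}g)^{+7\lambda A}.$$

*Proof.* The set $(\operatorname{supp}g)^{+H}$ has measure at most $2^{-D}$, so every box inside it has depth at least $D$. We prove the two inclusions by induction on $\lambda$. If $h=0$, which includes the case $\lambda=0$, then $g=0$ and we take $\Omega=\emptyset$.

Otherwise, each basic derivative of $h$ satisfies $(\Delta+\kappa+1)\partial g=\partial h$, and induction applies to it with $\lambda-1$. Let $\Omega_0$ be the union of all the resulting boxes, with the removed features left unrestricted. It consists of at most $n(n+2)^{\lambda-1}$ boxes. Let $Z$ be the set of points at which $g$ changes under a flip of a light feature, or under a swap of $c$ with another heavy feature. Then
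$$Z\subseteq\Omega_0^{+2(\lambda-1)\ell},\qquad\Omega_0\subseteq(\operatorname{supp}g)^{+7(\lambda-1)A+2}.\tag{3}$$

Put $\rho=(2\lambda-1)\ell$, so that $\rho+\ell\le A$. A point at distance more than $\rho$ from $\Omega_0$ is at distance more than $\ell$ from $Z$. Call a point *far* if its distance from $\Omega_0$ is at least $\rho+\ell$. Only the far points of $\operatorname{supp}g$ remain to be covered. Let $x$ be such a point, and let $C$ be the box that fixes just the heavy features, to their values in $x$.

*Step 1: $C\subseteq(\operatorname{supp}g)^{+(7\lambda-1)A}$.* For a box $B$ of $\Omega_0$, let $e_B$ count the heavy features on which $x$ violates $B$. If some $B$ with $e_B\le\rho$ restricts fewer than $4A$ light features, then $C\subseteq B^{+5A}$, and the claim follows from (3).

Otherwise apply Lemma 6 inside $C$ to the light parts of the boxes with $e_B\le\rho$, with radii $\rho-e_B$. Every far $y\in C$ is joined to $x$ by light flips that avoid $Z$, so $g(y)=g(x)\ne0$. All other points of $C$ lie in $\Omega_0^{+A}$. The claim again follows from (3).

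In particular, $C$ has depth at least $D$, so there are $N\ge D$ heavy features. Call *poles* the two boxes that fix all heavy features to $1$, or all to $-1$.

*Step 2: $x$ is within distance $\rho+\ell$ of a pole.* Suppose not. Since $2^{-D}+2e^{-N/8}<1$, Hoeffding's inequality gives a point $y\notin(\operatorname{supp}g)^{+H}$ at distance at least $N/4\ge A$ from both poles. By (3), $y$ is far. Join $x$ to $y$ by Lemma 6, applied to $\Omega_0$ and the poles with all radii equal to $\rho$. Some point $w$ of this path has distance exactly $r+1$ from $\operatorname{supp}g$. Its distances from $Z$ and from the poles exceed $\ell$.

Within distance $r+1$ of $w$, the function $g$ depends only on the sum of the heavy features. Indeed, two such points with equal sums are connected by light flips and swaps with $c$ that stay within distance $2r+3\le\ell$ of $w$. A nearest point $v\in\operatorname{supp}g$ must therefore arise from $w$ by flipping $r+1$ heavy features of one sign. Let $J$ be the set of all heavy features with that sign in $w$. Then $|J|>2r$, and for $Y\subseteq J$ the equation $(\Delta+\kappa)g=h$ gives
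$$h(w^Y)=0\ \text{ if }|Y|<r,\qquad h(w^Y)=-\tfrac12(|J|-r)\,g(v)\ne0\ \text{ if }|Y|=r.$$

Take $K\subseteq J$ of size $r$ and the annihilating probes from Lemma 5(2). They sum $h$, with nonzero coefficients, over a subcube of the assignments to $K$. This subcube has a unique point farthest from $w_K$, at some distance $k\le r$. Set the other features as in $w$, with $r-k$ features of $J\setminus K$ flipped. Then exactly one summand is nonzero, a contradiction.

By Step 1, a pole within distance $\rho+\ell\le A$ of $x$ lies in $(\operatorname{supp}g)^{+7\lambda A}$. Adding to $\Omega_0$ the at most two poles that arise in this way gives $\Omega$. ∎

### 7.2 Integer Outputs

**Lemma 8.** *Let $f$ be $s$-sparse and integer-valued, with $|f|\le R$. If $f$ depends on feature $i$, then $\operatorname{dens}\phi_i\ge2^{-O(R\log^8(ns))}$.*

*Proof.* Let $h=\partial_if$ and $(\Delta+1)g=h$. Then $g\ne0$, $\operatorname{dens}g=\operatorname{dens}\phi_i$, $|h|\le R$, and $2h$ is integer-valued. Put
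$$d=\big\lceil\log_2\big(b(n+1)^{2H}\big)\big\rceil+1,\qquad D=65RAd.$$
We have $A=O(\log^3(ns))$ and $d=O(\log^5(ns))$. It suffices to refute the inequality $\operatorname{dens}g\le4^{-\Lambda}2^{-D}(n+1)^{-H}$. Assume it, and take $\Omega$ from Lemma 7 with $\lambda=\Lambda$.

We first bound $g$ from above. Let $N_t$ be the noise operator, which flips each feature independently with probability $(1-t)/2$ and multiplies level $k$ by $t^k$. Put $\varepsilon=8A/D$ and $t_0=1-2\varepsilon$. Comparing Fourier levels gives
$$g=t_0N_{t_0}g+\int_{t_0}^1N_th\,dt.$$
After the noise $N_{t_0}$, each constraint of a box is violated independently with probability at least $\varepsilon$. By the Chernoff bound, the noisy point lies in $\Omega^{+A}\supseteq\operatorname{supp}g$ with probability at most $be^{-A}\le1/2$. Hence $\|g\|_\infty\le\|g\|_\infty/2+2\varepsilon R$, and so
$$\|g\|_\infty\le\frac{32AR}{D}<\frac1{2d}.\tag{4}$$

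Next we find a nonzero value of $h$ that involves few values of $g$. Since $(n+1)^d\operatorname{dens}g<1$, some point $w$ has distance exactly $d$ from $\operatorname{supp}g$. Let $\mathcal F$ be the family of $d$-element sets $J$ with $g(w^J)\ne0$.

For $J\in\mathcal F$, the point $w^J$ is within distance $A$ of a box $B$ of $\Omega$. Let $J_B$ be the set of features on which $w$ violates $B$. Then $|J_B\setminus J|\le A$. Also $|J_B|\ge d-H$, because $B\subseteq(\operatorname{supp}g)^{+H}$. So $J$ and $J_B$ differ in at most $H+2A\le2H$ elements, and
$$|\mathcal F|\le b(n+1)^{2H}\le2^{d-1}.$$

Start with $Y=\emptyset$. While some feature belongs to at least one, but at most half, of the members of $\mathcal F$ containing $Y$, add it to $Y$. This happens at most $d-1$ times. At the end, the sets $J\setminus Y$ with $Y\subseteq J\in\mathcal F$ have a common size $k\ge1$. Each element of their union $X$ belongs to more than half of them, so $|X|<2k\le2d$.

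For a function $u$ on the $k$-subsets of $X$, let $u^\downarrow$ sum it over the supersets of each $(k-1)$-subset. Let $u^\uparrow$ sum it over the subsets of each $(k+1)$-subset. Expanding squares gives the classical identity
$$\|u^\downarrow\|_2^2=\|u^\uparrow\|_2^2+(2k-|X|)\|u\|_2^2.$$
For $u(J)=g(w^{Y\cup J})$, it yields a set $J'$ with $u^\downarrow(J')\ne0$. The function $g$ vanishes within distance $d-1$ of $w$, so $h(w^{Y\cup J'})=-u^\downarrow(J')/2$. Therefore $1/2\le d\|g\|_\infty$, contradicting (4). ∎

*Proof of Theorem 3.* A function in the span of $s$ fixed boxes is specified by its values at some $s$ fixed points. So the class has at most $(3^n(R+1))^s$ members. The difference of two members is $2s$-sparse. If it is a nonzero constant, every prediction detects it. Otherwise Lemma 8 bounds from below the probability that a random query detects it. A union bound over all pairs completes the proof. ∎

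## 8 Semivalues with Non-Rational Moments

Fix $\nu$ as in Theorem 4(2). Constants in this section depend only on $\nu$. The point mass at $0$ is rational, so $m(k)>0$ for all $k$. For an integer $\kappa\ge0$, let $M_\kappa$ multiply Fourier level $k$ by $m(k+\kappa)$. By (1) and Section 6,
$$\psi_i=x_iM_0\partial_if,\qquad\partial M_\kappa=M_{\kappa+1}\partial.$$
*Layer* $y$ of a cube consists of the points with exactly $y$ entries equal to $-1$.

**Lemma 9.** *If $h\ne0$ is symmetric and $s$-sparse, then $M_\kappa h$ vanishes on $O(r)$ layers.*

We first derive the theorem and prove the lemma afterwards.

*Proof of Theorem 4(2).* Let $f$ be $s$-sparse with $\partial_if\ne0$. Starting from $\partial_if$, take nonzero basic derivatives for as long as possible. After $\kappa\le\log_{4/3}s$ steps, we reach $h\neq0$ that ignores its light features and is symmetric in its heavy ones. Drop the light features.

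A nonzero symmetric function that vanishes on at most $k$ layers has density at least $2^{-k}$. This is clear with fewer than $k$ features. Otherwise it holds because every $k$-dimensional subcube meets $k+1$ layers. By Lemma 9,
$$\operatorname{dens}\psi_i\ge4^{-\kappa}\operatorname{dens}(M_\kappa h)\ge s^{-5}2^{-O(r)}=(2s)^{-O(1)}.$$
Nonzero constants are detected by predictions. Differences of $s$-sparse models lie in at most $3^{2sn}$ linear spaces of dimension at most $2s$. Apply Lemma 2 to the answers on each of these spaces, with $\eta=3^{-2sn-1}$. ∎

*Proof of Lemma 9.* Let $h$ have $N$ features. We may assume $N>2r$. Write $\hat h(S)=c(|S|)$.

*The coefficients.* Take $K$ of size $r$ and $\tau$ from Lemma 5(2). For $S$ disjoint from $K$, every term of $h$ satisfies $\prod_{j\in S}\sigma_j\prod_{j\in K}(\sigma_j-\tau_j)=0$. Expanding and summing over the terms shows that $c$ obeys the linear recurrence with characteristic roots $\tau_j$. Hence
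$$c(k)=p_+(k)+(-1)^kp_-(k)+e(k),$$
where $p_\pm$ are polynomials of degree less than $r$, and $e(k)=0$ for $k\ge r$.

*An integral formula.* Put $\Phi_y(t)=(1+t)^{N-y}(1-t)^y$. The coefficient of $t^k$ in $\Phi_y$ is the sum of all level-$k$ characters at a point of layer $y$. It is a polynomial of degree $k$ in $y$. With $\theta=t\frac d{dt}$, define
$$\mathcal J_p(\Phi)=\int t^\kappa\,(p(\theta)\Phi)(t)\,d\nu(t),$$
so that $\mathcal J_p(t^k)=p(k)m(k+\kappa)$. Since $\Phi_y(-t)=\Phi_{N-y}(t)$, the value of $M_\kappa h$ on layer $y$ is
$$G(y)=Q(y)+\mathcal J_{p_+}(\Phi_y)+\mathcal J_{p_-}(\Phi_{N-y}).$$
Here $Q$ is a polynomial of degree less than $r$ that comes from $e$. We regard $y$ as a real variable in $(r,N-r)$ and show that $G$ has $O(r)$ zeros there. Only $2r+2$ layers lie outside this interval.

Put $u(t)=\ln\frac{1-t}{1+t}$, so that $\Phi_y(t)=(1+t)^Ne^{yu(t)}$. For $p\in\{p_+,p_-\}$, the parts of $\nu$ contribute to $\mathcal J_p(\Phi_y)$ as follows.

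- An atom at $1$ contributes zero, and an atom at $0$ contributes a constant.
- An atom at $t\in(0,1)$ contributes $e^{yu(t)}$ times a polynomial in $y$ of the same degree as $p$. This polynomial is nonzero if $p\ne0$.
- The Beta part,with density $\omega$, contributes $\int_0^1\omega_p\Phi_y\,dt$, where $\omega_p=p(\theta^*)(t^\kappa\omega)$ and $\theta^*F=-(tF)'$. This is integration by parts. The boundary terms vanish at $0$ because of the factor $t$, and at $1$ because $y>r$.

The function $\omega_p$ is a sum of $O(1)$ terms $t^a(1-t)^{a'}P(t)$ with $\deg P\le r$. Such a sum either vanishes identically or has $O(r)$ zeros in $(0,1)$, by the following argument (cf. [13]). Divide by the factor $t^a(1-t)^{a'}$ of one term and differentiate $r+1$ times. This removes that term and raises the other degrees to at most $2r+1$. If the result is identically zero, the quotient was a polynomial of degree at most $r$. Otherwise apply Rolle's theorem and induction on the number of terms.

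Substitute $v=u(t)$ in the part with $p_+$, and $v=-u(t)$ in the part with $p_-$. We obtain
$$G(y)=\sum_{v\in\mathcal A}Q_v(y)e^{vy}+\int_{\mathbb R}\Theta(v)e^{vy}\,dv.\tag{5}$$
Here $|\mathcal A|=O(1)$ and $\deg Q_v<r$. On the two half-lines, $\Theta$ equals $\omega_{p_+}$ and $\omega_{p_-}$ times positive functions, so it has $O(r)$ sign changes. The integral converges absolutely for $r<y<N-r$.

*Counting zeros.* We use Descartes' rule in its form for Laplace transforms. By Rolle's theorem, applying $\frac d{dy}-v_0$ lowers the number of zeros by at most one. It multiplies $\Theta(v)$ by $v-v_0$. Apply it $2r$ times for each $v_0\in\mathcal A$, and once for each sign change of $\Theta$. This removes the sum in (5) and leaves an integrand of one sign. So $G$ has $O(r)$ zeros if $\Theta\not\equiv0$. If $\Theta\equiv0$ but some $Q_v\ne0$, then $G$ is a nonzero real exponential polynomial with fewer than $r|\mathcal A|$ zeros.

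It remains to exclude that $\Theta$ and all $Q_v$ vanish. If $p_+=p_-=0$, then $e\ne0$, and so $Q_0=Q\ne0$. Otherwise let $p\in\{p_+,p_-\}$ be nonzero. The vanishing implies that $\nu$ has no atom in $(0,1)$ and that $\omega_p\equiv0$. The same integration by parts then gives
$$\mathcal J_p\big(t^k(1-t)^{r+1}\big)=0\quad\text{for all }k\ge1.$$
Thus the $(r+1)$-st finite difference of $p(k)m(k+\kappa)$ vanishes for $k\ge1$. This sequence is a polynomial, so $\nu$ is rational, a contradiction. ∎

## 9 Other Model Extraction Methods

**Methods for trees.** Decision trees of depth $D$ can be learned exactly from predictions in time $\mathrm{poly}(n,2^D)$ [11]. For arbitrary depth, the polynomial algorithms of [5, 2] also need equivalence queries, which supply a counterexample to every wrong hypothesis. Theorem 1 shows that Banzhaf values can replace this oracle. Tramèr et al. [18] extract a single tree when the outputs identify its leaves. Khouna et al. [9] reconstruct tree models from counterfactual explanations. Oksuz et al. [16] use LIME and SHAP to guide queries and evaluate the resulting surrogate models experimentally.

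**Limits of feature attributions.** An attribution at one input may say little about the model near that input [20], and sampling-based explainers can be misled by changing the model off the data distribution [17]. On the other hand, Shapley values at all inputs of a product domain identify the irrelevant features [3]. Our results describe what lies between one input and all inputs. In Theorem 2 with $D=n$, every feature is relevant, yet its exact Shapley value is nonzero at only $q$ of the $q^n$ inputs.

## 10 Conclusions

For a fixed number of feature values, Banzhaf explanations make tree ensembles exactly learnable in polynomial time, while Shapley explanations do not. Under the uniform background on binary features, this resistance has two sources: the moments of the Shapley measure are rational, and the model may use a wide range of outputs. Without the first, polynomially many queries suffice for all the mixtures we consider. Without the second, quasi-polynomially many suffice.

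We do not know whether classifiers can be reconstructed from polynomially many Shapley queries, or whether Theorems 3 and 4(2) can be made computationally efficient. Dependent backgrounds also remain open, as does recovering a small ensemble in place of a matrix product.
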